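\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\Rd}{\mathcal{R}}
\newcommand{\wX}{\widetilde{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nB}[1]{\|#1\|_{\B}}
\newcommand{\nk}[1]{\|#1\|_{(k)}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Accelerated variance reduced gradient for affine rank minimization\\
with rank linear in the restricted condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
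\begin{document}
\maketitle

\begin{abstract}
Affine rank minimization leads to the problem of minimizing an average $F$ of $m$ functions over $n_1\times n_2$ matrices of rank at most $r$. Let $\kappa$ and $\kappa_F\le\kappa$ be the restricted condition numbers of the components and of $F$. We assume that the components are convex, and $F$ strongly convex, on matrices of rank $O(\kappa_Fr)$, and that they are smooth along directions of rank $2r$. We give an algorithm that, with high probability, finds a matrix of rank $O(\kappa_Fr)$ whose value is within $\epsilon$ of the best rank-$r$ value. It uses $O(m+\sqrt{m\kappa})$ component gradients up to logarithmic factors, which is the optimal rate for finite sums without any constraint. Variance reduced hard thresholding was known to work with $m+\kappa$ gradients and rank $\kappa^2r$. For noiseless Gaussian measurements whose covariance has condition number $\chi$, we obtain recovery from $O(\chi r(n_1+n_2))$ measurements in a number of passes that depends only logarithmically on $\chi$. We also prove two lower bounds for first-order algorithms with queries of bounded norm. The rank $\kappa_Fr$ is optimal up to a constant, and the square root of the logarithm of the dimension in our gradient count cannot be replaced by a smaller power.
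\end{abstract}

\section{Introduction}
Many tasks in signal processing and machine learning, among them system identification, quantum tomography and multi-task regression, require a low-rank matrix to be estimated from linear data. Given sensing matrices $A_1,\ldots,A_m\in\R^{n_1\times n_2}$ and $y\in\R^m$, the affine rank minimization problem asks for a matrix of least rank with $\ip{A_i}{X}=y_i$ for all $i$. Once a bound $r$ on the rank is fixed, it is usually treated in the form
\begin{equation}\label{eq:problem}
F^{\ast}=\min_{\rank(X)\le r}F(X),\qquad F(X)=\frac1m\sum_{i=1}^m f_i(X),
\end{equation}
with $f_i(X)=(y_i-\ip{A_i}{X})^2$. Other losses give low-rank generalized linear models. Problem (\ref{eq:problem}) is NP-hard, and guarantees rest on strong convexity and smoothness restricted to low-rank matrices. These define a condition number $\kappa_F$ for the average and a condition number $\kappa\ge\kappa_F$ for the components (Definition \ref{def:rc}). The two can be far apart. For single measurements $\kappa$ is always at least $\max(n_1,n_2)$, while $\kappa_F$ may be close to $1$.

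One family of methods replaces the rank by the nuclear norm \cite{RFP,NW}. For the analogous $\ell_1$-regularized least squares problem, Lin and Xiao \cite{LX} obtain an accelerated rate with full gradients. Multistage stochastic mirror descent exploits the same geometry when fresh samples are available \cite{ANW,JKT,IJLL}. A second family optimizes over the factors of $X$. Here preconditioning removes the dependence on the conditioning of the unknown matrix \cite{TMC}, which is a different quantity from $\kappa_F$, and sharp conditions for a benign landscape are now known \cite{MZ}.

Greedy methods keep all iterates of low rank. Iterative hard thresholding (IHT) converges under a small restricted isometry constant \cite{JMD}. For arbitrary $\kappa_F$ it reaches $F^\ast+\epsilon$ after $O(\kappa_F\log(1/\epsilon))$ full gradients, provided that it thresholds at rank $O(\kappa_F^2r)$ \cite{JTK}. Axiotis and Sviridenko \cite{AS} reduce the rank to $O(r(\kappa_F+\log(1/\epsilon)))$ by adaptive regularization. IHT with momentum converges linearly \cite{KK}, but that analysis does not give a square-root dependence on the condition number.

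For unconstrained convex finite sums the effect of variance reduction is well understood. Per constant factor of accuracy, SVRG \cite{JZ} uses $O(m+\kappa)$ component gradients, its accelerated form uses $O(m+\sqrt{m\kappa})$ \cite{AZ}, and the latter is optimal \cite{WS}. Much less is known under a rank constraint. Stochastic IHT \cite{NNW} needs well-conditioned batches. SVRG with hard thresholding \cite{LALHZ,SL} attains $m+\kappa$, but it thresholds at rank $O(\kappa^2r)$ and converges up to an error that depends on the gradient at the target. The quadratic relaxation persists in recent online methods \cite{YS}. Han, Nie, Lu and Ng \cite{HNLN} analyze the exact-rank algorithm SVRG-ARM and argue that it improves substantially on accelerated full gradient methods when the condition number is large. Their theorems, however, assume a restricted isometry constant of at most $1/20$, with the upper bound imposed on every batch. This confines the condition number to $[1,21/19]$.

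The aim of this paper is to find out what variance reduction can achieve for ill-conditioned instances of (\ref{eq:problem}). Put $d=\min(n_1,n_2)$, $k=\min(2r,d)$ and $\Lambda=2+\ln(d/k)$. We propose a rounded accelerated variance reduced method (RAVR) and prove the following.
\begin{itemize}
\item Suppose that the restricted conditions hold at order $C_0\kappa_Fr$, where $C_0$ is an absolute constant. With probability $1-\delta$, RAVR finds $\widehat X$ with $F(\widehat X)\le F^\ast+\epsilon$ from
\[
O\Big(\big(m+\min\{\sqrt{m\kappa\Lambda},\,m\kappa_F\}\big)\,J\log(J/\delta)\Big),\qquad
J=O\Big(\log\Big(2+\frac{\kappa_F(F(0)-F^\ast)}{\epsilon}\Big)\Big),
\]
evaluations of a component and its gradient. The output and all query points have rank $O(\kappa_Fr)$. The gradient need not vanish at the solution (Theorems \ref{thm:conv} and \ref{thm:cost}).
\item For noiseless Gaussian measurements whose covariance has condition number $\chi$, a sample of size $O(\chi r(n_1+n_2))$ and $O(\sqrt\Lambda\log(\chi/\epsilon))$ passes over it give relative error $\epsilon$ (Corollary \ref{cor:gauss}). This is the kind of advantage anticipated in \cite{HNLN}.
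\item Among first-order algorithms whose queries have bounded nuclear norm, output rank below $\kappa_Fr/40$ costs exponentially many queries in the dimension (Theorem \ref{thm:rank}). Moreover, there are instances in very high dimension that need $\Omega(m\kappa_F)$ queries, and these show that the exponent of $\Lambda$ above cannot be lowered (Theorem \ref{thm:calls}).
\end{itemize}

Acceleration averages many iterates, and so it destroys low rank. Thresholding the average introduces a bias that momentum then amplifies. We instead round each new increment at random, without bias, to a matrix of small rank. An increment of weight $\tau$ needs rank about $\tau\kappa_Fr$, and only about $1/\tau$ increments are ever retained. Hard thresholding is used only to move the center of the search region. A dichotomy (Lemma \ref{lem:stage}) shows that each move either halves the radius within which the solution is known to lie, or comes from a matrix whose value is already below $F^\ast$.

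Several ingredients are borrowed. Restarting mirror descent on shrinking balls, with thresholding between stages, appears in \cite{ANW,JKT,IJLL}. The coupling to the snapshot follows \cite{AZ,ZSC}, and the optimistic form of acceleration follows \cite{JRGS}. The rounding is Maurey's empirical method \cite{Pisier}, which was used to sparsify predictors in \cite{SSZ}. Conditional gradient sliding \cite{LZ} is an earlier way to accelerate while using few extreme points, in Euclidean geometry and under global smoothness.

\section{RAVR algorithm for affine rank minimization problem}\label{sec:alg}
Let $1\le r\le d$, and let each $f_i:\R^{n_1\times n_2}\to\R$ be differentiable. An \emph{oracle call} at $(X,i)$ returns $f_i(X)$ and $\nabla f_i(X)$. We write $\HT_j(X)$ for a best approximation of rank at most $j$, and
\[
\|X\|_{(j)}=\|\HT_j(X)\|_F,\qquad D_f(X,Y)=f(X)-f(Y)-\ip{\nabla f(Y)}{X-Y}.
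\]

\begin{definition}\label{def:rc}
(Restricted conditions). The finite sum satisfies the restricted conditions of order $s$, with positive constants $\mu,L_F,L_1,\ldots,L_m$, if for all $i$, all $X,Y$ of rank at most $s$ and all $H$ of rank at most $k$,
\begin{align}
&D_{f_i}(X,Y)\ge0, && D_F(X,Y)\ge\frac\mu2\|X-Y\|_F^2,\label{eq:rsc}\\
&D_{f_i}(X+H,X)\le\frac{L_i}2\|H\|_F^2, && D_F(X+H,X)\le\frac{L_F}2\|H\|_F^2.\label{eq:rss}
\end{align}
We set $L=\frac1m\sum_iL_i$, $\kappa=L/\mu$ and $\kappa_F=L_F/\mu$.
\end{definition}

By averaging we may assume $L_F\le L$, so $1\le\kappa_F\le\kappa$. If $s\ge r$, then (\ref{eq:rsc}) implies that (\ref{eq:problem}) has a minimizer, and we fix one, $X^\ast$. For least squares one can take $\mu=2(1-\delta_{2s})$, $L_F=2(1+\delta_{2r})$ and $L_i=2\nk{A_i}^2$, where the $\delta_j$ are the restricted isometry constants of the whole operator. In that case, averaging (\ref{eq:rsc}) over the matrix units gives $\mu\le\frac{2}{mn_1n_2}\sum_i\|A_i\|_F^2$, and hence $\kappa\ge k\max(n_1,n_2)$. A hypothesis of order $\kappa r$ would therefore force $m\ge n_1n_2$. This is why it matters that our order depends on $\kappa_F$ alone.

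The algorithm works with the spectral $k$-support norm $\nB{\cdot}$ \cite{AFS,MPS}, whose unit ball is
\[
\B=\operatorname{conv}\{Z:\ \rank(Z)\le k,\ \|Z\|_F\le1\}.
\]
Its dual norm is $\nk{\cdot}$, and $\nB Z=\|Z\|_F$ when $\rank(Z)\le k$. With $\|\cdot\|_p$ the Schatten norm and $\|\cdot\|_\ast=\|\cdot\|_1$,
\begin{equation}\label{eq:norms}
\|Z\|_p\le k^{1/p-1/2}\nB Z\quad(1\le p\le2),\qquad \nB Z\le\|Z\|_F+\|Z\|_\ast/\sqrt k .
\end{equation}
The first inequality is checked on the generators of $\B$. For the second, split the ordered singular values into blocks $Z_0,Z_1,\ldots$ of length $k$ and use $\|Z_{j+1}\|_F\le\|Z_j\|_\ast/\sqrt k$.

By the definition of $\B$, each $Z$ is the mean of a finitely supported random matrix $a$ with $\rank(a)\le k$ and $\|a\|_F\le\nB Z$. With independent copies $a_1,\ldots,a_q$ of $a$, the \emph{rounding} of $Z$ is
\[
\Rd_q(Z)=\frac1q\sum_{l=1}^qa_l,\qquad\text{so that}\quad \E\Rd_q(Z)=Z,\quad\rank(\Rd_q(Z))\le kq,\quad\nB{\Rd_q(Z)}\le\nB Z .
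\]
Put $p=\Lambda/(\Lambda-1)\in(1,2]$. For a radius $R$ and a step size $\eta$, define
\[
\psi(Z)=\|Z\|_F^2+e^2(\Lambda-1)k^{1-2/p}\|Z\|_p^2,\qquad
\Psi(G)=\max_{Z\in R\B}\Big\{\ip GZ-\frac{\psi(Z)}\eta\Big\}.
\]
The maximizer is $Z=\nabla\Psi(G)$. By unitary invariance it has the form $P\diag(z)Q^{\top}$, where $P$ and $Q$ hold the singular vectors of $G$. The rounding can be done in the same basis. Indeed, $\ip gz\le\nB Z\nk{\diag(g)}$ for all $g\in\R^d$, so by separation $z$ is a mixture of $k$-sparse vectors of length at most $\nB Z$. Thus $\Rd_q(\nabla\Psi(G))$ requires one singular value decomposition, followed by computations on vectors of length $d$. We assume that these are exact.

The parameters are as follows. Let $\gamma=2^{-15}$, $q_0=\lceil8\kappa_F/\gamma\rceil$ and $\tau_0=\min\{1/2,\sqrt{m/(\kappa\Lambda)}\}$. In the \emph{main case} $\tau_0\ge1/(2\kappa_F)$, take $\tau=\tau_0$ and
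\begin{equation}\label{eq:par}
\begin{gathered}
S=\Big\lceil\frac{11}\tau\Big\rceil,\quad q=\Big\lceil\frac{6\tau\kappa_F}\gamma\Big\rceil,\quad
T=\Big\lceil\frac{48\Lambda\tau^2\kappa_F}\gamma\Big\rceil,\quad b=\Big\lceil\frac{192\Lambda\tau^2\kappa}{\gamma T}\Big\rceil,\\
w_j=(1-\tau)^{-j},\quad\omega_j=\frac{\tau w_j}T,\quad \bar L=L_F+\frac{4L}b,\quad\eta=\frac{T}{2\tau^2w_S\bar L}.
\end{gathered}
\end{equation}
In the \emph{remaining case} $\tau_0<1/(2\kappa_F)$, full gradients are cheap enough. We then take $\tau=\gamma/(4\kappa_F)$, $S=\lceil11/\tau\rceil$ and $q=T=1$, and define the next snapshot in Algorithm 2 by the Frank--Wolfe step
\begin{equation}\label{eq:fw}
\wX_j=(1-\tau)\wX_{j-1}+\tau(Y+Z),\qquad Z=-R\,\HT_k(g_j)/\nk{g_j}\quad(Z=0\text{ if }g_j=0).
\end{equation}
For $\epsilon>0$ and $0<\delta\le1/2$, put $R_0=4\|\nabla F(0)\|_{(r)}/\mu$. Let $J$ be the least positive integer with $4^{-J}\mu R_0^2\le\epsilon$, and let $N=\lceil7\ln(J/\delta)\rceil$. If $R_0=0$, then $0$ solves (\ref{eq:problem}), so we assume $R_0>0$.

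\begin{center}
\begin{tabular}{p{140mm}}
\hline
Algorithm 1\quad RAVR\\
\hline
{\bf Input}: $r,\ \mu,\ L_F,\ L_1,\ldots,L_m,\ \epsilon,\ \delta$\\
{\bf Initialize}: $X_0=Y_0=0$\\
{\bf for} $h=0,\ldots,J-1$ {\bf do}\\
\qquad Run Algorithm 2 on $(X_h,Y_h,R_h)$ independently $N$ times\\
\qquad Let $X_{h+1}$ be an output with the smallest value of $F$\\
\qquad $Y_{h+1}=\HT_r(X_{h+1})$,\quad $R_{h+1}=R_h/2$\\
{\bf end for}\\
{\bf Output}: $\widehat X\in\{X_0,\ldots,X_J\}$ with the smallest value of $F$\\
\hline
\end{tabular}

\bigskip
\begin{tabular}{p{140mm}}
\hline
Algorithm 2\quad One run with center $Y$ and radius $R$\\
\hline
{\bf Input}: $X,\ Y,\ R$\\
{\bf Initialize}: $\wX_0=X$,\quad $G=0$\\
{\bf for} $j=1,\ldots,S$ {\bf do}\\
\qquad $g_j=\nabla F(\wX_{j-1})$\\
\qquad {\bf for} $t=1,\ldots,T$ {\bf do}\\
\qquad\qquad $Z=\nabla\Psi(G-\omega_jg_j)$\\
\qquad\qquad $W_t=(1-\tau)\wX_{j-1}+\tau(Y+\Rd_q(Z))$\\
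\qquad\qquad Draw $i_1,\ldots,i_b$ independently, with $\Pr(i_l=i)=L_i/(mL)$\\
\qquad\qquad $V=g_j+\frac1b\sum_{l=1}^b\frac{L}{L_{i_l}}\big(\nabla f_{i_l}(W_t)-\nabla f_{i_l}(\wX_{j-1})\big)$\\
\qquad\qquad $G\leftarrow G-\omega_jV$\\
\qquad {\bf end for}\\
\qquad $\wX_j=W_t$, with $t$ uniform in $\{1,\ldots,T\}$\\
{\bf end for}\\
{\bf Output}: $X'=Y+\Rd_{q_0}(\wX_S-Y)$\\
\hline
\end{tabular}
\end{center}

The ranks are bounded by construction. Every $X_h$ has rank at most $s_0=r+kq_0$. Each value of $j$ adds a single rounding to the snapshot, so all the $\wX_j$ and $W_t$ have rank at most $s_1=s_0+r+Skq$. Since $S\le12/\tau$, in both cases $Sq\le73\kappa_F/\gamma$. Also $q_0\le9\kappa_F/\gamma$. Hence
\begin{equation}\label{eq:rank}
s_0+2r\le s_1,\qquad s_1+k\le C_0\kappa_Fr,\qquad C_0=2^{23}.
\end{equation}
No attempt has been made to optimize the constants.

\section{Linear convergence analysis of RAVR}\label{sec:conv}
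Throughout this section the restricted conditions hold at an order $s\ge C_0\kappa_Fr$. By (\ref{eq:rank}), every query point has rank at most $s-k$. We begin with a restricted form of co-coercivity, similar to \cite[Lemma 3.2]{HNLN}.

\begin{lemma}\label{lem:coco}
Let $(f,\ell)$ be $(F,L_F)$ or one of the pairs $(f_i,L_i)$. If $X$ and $Y$ have rank at most $s-k$, then
\[
\nk{\nabla f(X)-\nabla f(Y)}^2\le2\ell\,D_f(X,Y).
\]
If in addition $\rank(X-Y)\le k$, then $\nk{\nabla f(X)-\nabla f(Y)}\le\ell\|X-Y\|_F$.
\end{lemma}
\begin{proof}
Put $g=\nabla f(X)-\nabla f(Y)$ and $H=-\HT_k(g)/\ell$. By (\ref{eq:rsc}) and (\ref{eq:rss}),
\[
0\le D_f(X+H,Y)=D_f(X,Y)+\ip gH+D_f(X+H,X)\le D_f(X,Y)-\frac{\nk g^2}{2\ell}.
\]
The second claim follows from the first and (\ref{eq:rss}).
\end{proof}

The next lemma bounds the cost of rounding. The matrix $Z$ may have full rank, and nothing is assumed about $F$ at $M+\tau Z$.

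\begin{lemma}\label{lem:round}
Let $\nB Z\le\rho$, $\tau>0$ and $\rank(M)+kq\le s-k$. Then $\widehat Z=\Rd_q(Z)$ satisfies
\[
\E\ip{\nabla F(M+\tau\widehat Z)}{\widehat Z-Z}\le\frac{2\tau L_F\rho^2}q .
\]
\end{lemma}
\begin{proof}
Put $W=M+\tau\widehat Z$ and $W^{(l)}=W-\tau a_l/q$. Both have rank at most $s-k$. The matrix $W^{(l)}$ is independent of $a_l$, and $\E a_l=Z$. By Lemma \ref{lem:coco} and $\nB{a_l-Z}\le2\rho$,
\[
\E\ip{\nabla F(W)}{a_l-Z}=\E\ip{\nabla F(W)-\nabla F(W^{(l)})}{a_l-Z}\le\frac{L_F\tau\rho}q\cdot2\rho .
\]
Averaging over $l$ gives the result.
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is convex and differentiable, $\Psi(0)=0$, and for all $G,H$ and all $Z\in R\B$,
\begin{align}
\Psi(G+H)&\le\Psi(G)+\ip{\nabla\Psi(G)}H+\frac\eta2\nk H^2,\label{eq:smooth}\\
\Psi(G)&\ge\ip GZ-8\Lambda R^2/\eta.\label{eq:range}
\end{align}
\end{lemma}
\begin{proof}
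The Ball--Carlen--Lieb inequality \cite{BCL} states that, for $1\le p\le2$,
\[
\|Z+H\|_p^2+\|Z-H\|_p^2\ge2\|Z\|_p^2+2(p-1)\|H\|_p^2 .
\]
By H\"older's inequality and $(d/k)^{1/\Lambda}\le e$, we have $\|H\|_\ast^2/k\le d^{2/\Lambda}\|H\|_p^2/k\le e^2k^{1-2/p}\|H\|_p^2$. Since $(\Lambda-1)(p-1)=1$, it follows from (\ref{eq:norms}) that
\[
\psi(Z+H)+\psi(Z-H)-2\psi(Z)\ge2\|H\|_F^2+2\|H\|_\ast^2/k\ge\nB H^2 .
\]
Thus $\psi$ is $1$-strongly convex with respect to $\nB\cdot$. The function $\Psi$ is the conjugate of $\psi/\eta$ restricted to $R\B$, so it is $\eta$-smooth in the dual norm. This is (\ref{eq:smooth}). Finally, (\ref{eq:norms}) gives $0\le\psi(Z)\le(1+e^2(\Lambda-1))\nB Z^2\le8\Lambda\nB Z^2$, which yields (\ref{eq:range}) and $\Psi(0)=0$.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose that
\begin{equation}\label{eq:adm}
\rank(X)\le s_0,\qquad\rank(Y)\le r,\qquad\nB{X-Y}\le12R .
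\end{equation}
Put $\theta=(1-\tau)^S\le e^{-11}\le\gamma$. The output $X'$ of Algorithm 2 satisfies $\nB{X'-Y}\le2R$. For every fixed $U\in Y+R\B$ of rank at most $s$,
\begin{equation}\label{eq:run}
\E F(X')\le\theta F(X)+(1-\theta)F(U)+2\gamma\mu R^2 .
\end{equation}
Moreover, $(X',\HT_r(X'),R/2)$ again satisfies (\ref{eq:adm}).
\end{lemma}
\begin{proof}
Put $U'=U-Y$. Consider one step, with snapshot $\wX=\wX_{j-1}$ and new point $W=(1-\tau)\wX+\tau(Y+\widehat Z)$. Here $\widehat Z=\Rd_q(Z)$ in the main case, and $\widehat Z=Z$ in (\ref{eq:fw}). Let $D=D_F(\wX,W)\ge0$. Expanding $F(\wX)$ and $F(U)$ at $W$, and using $D_F(U,W)\ge0$ and $\tau\le1/2$, gives
\begin{equation}\label{eq:three}
F(W)-(1-\tau)F(\wX)-\tau F(U)\le\tau\ip{\nabla F(W)}{\widehat Z-U'}-\frac D2 .
\end{equation}
We first show that in both cases
\begin{equation}\label{eq:snap}
\E F(\wX_S)-F(U)\le\theta\,(F(X)-F(U))+\gamma\mu R^2 .
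\end{equation}

In the main case, condition on everything up to and including the choice of $W$. Let
\[
v_l=\frac L{L_{i_l}}\big(\nabla f_{i_l}(W)-\nabla f_{i_l}(\wX)\big),\qquad \bar v=\E v_l=\nabla F(W)-g_j .
\]
By Lemma \ref{lem:coco},
\[
\nk{\bar v}^2\le2L_FD,\qquad \E\nk{v_l}^2\le\frac1m\sum_i2L\,D_{f_i}(\wX,W)=2LD,\qquad\E\nk{v_l-\bar v}^2\le8LD .
\]
Write $G^-=G-\omega_jg_j$, so that $Z=\nabla\Psi(G^-)$. The updated dual variable is
\[
G^+=G^--\omega_j\bar v-\frac{\omega_j}b\sum_{l=1}^b(v_l-\bar v).
\]
Apply (\ref{eq:smooth}) to the increment $-\omega_j\bar v$, and then to the $b$ independent centered increments one at a time. The linear terms of the latter have mean zero, so
\[
\E\Psi(G^+)\le\Psi(G^-)-\omega_j\ip Z{\bar v}+\eta\omega_j^2\bar LD .
\]
Convexity gives $\Psi(G^-)\le\Psi(G)-\omega_j\ip Z{g_j}$. By (\ref{eq:par}), $\eta\omega_j^2\bar L\le w_j/(2T)$. For $\Phi(G)=\Psi(G)-\ip G{U'}$ we conclude that
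\begin{equation}\label{eq:pot}
\E\Phi(G^+)\le\Phi(G)-\omega_j\ip{\nabla F(W)}{Z-U'}+\frac{w_j}{2T}D .
\end{equation}
Multiply (\ref{eq:three}) by $w_j/T$, add (\ref{eq:pot}) and take total expectations. The terms containing $D$ cancel. The inner products leave $\omega_j\E\ip{\nabla F(W)}{\widehat Z-Z}$, which Lemma \ref{lem:round} bounds, with $M=(1-\tau)\wX+\tau Y$. As $(1-\tau)w_j=w_{j-1}$, we obtain
\[
\frac{w_j}T\E[F(W)-F(U)]-\frac{w_{j-1}}T\E[F(\wX_{j-1})-F(U)]\le\E\Phi(G)-\E\Phi(G^+)+\frac{w_j}T\cdot\frac{2\tau^2L_FR^2}q .
\]
Now sum over $t$ and $j$. The left side telescopes, because $\E F(\wX_j)=\frac1T\sum_t\E F(W_t)$. On the right, $\Phi(0)=0$, $\Phi\ge-8\Lambda R^2/\eta$ by (\ref{eq:range}), and $\sum_{j=1}^Sw_j\le w_S/\tau$. Division by $w_S=1/\theta$ yields
\[
\E F(\wX_S)-F(U)\le\theta\,(F(X)-F(U))+\Big(\frac{16\Lambda\tau^2L_F}T+\frac{64\Lambda\tau^2L}{bT}+\frac{2\tau L_F}q\Big)R^2 .
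\]
Each of the three fractions is at most $\gamma\mu/3$, which proves (\ref{eq:snap}).

In the remaining case, $Z$ minimizes $\ip{g_j}\cdot$ over $R\B$. By Lemma \ref{lem:coco}, the right side of (\ref{eq:three}) is at most
\[
\tau\ip{\nabla F(W)-g_j}{Z-U'}-\frac D2\le2\tau R\sqrt{2L_FD}-\frac D2\le4\tau^2L_FR^2 .
\]
Recursion over $j$ gives (\ref{eq:snap}), since $4\tau L_F=\gamma\mu$.

It remains to treat the last rounding. Every $\widehat Z$ lies in $R\B$, so $\wX_S\in\theta X+(1-\theta)(Y+R\B)$. Hence $\nB{X'-Y}\le\nB{\wX_S-Y}\le12\theta R+R\le2R$. By (\ref{eq:rsc}), and by Lemma \ref{lem:round} with $M=Y$ and weight $1$,
\[
\E[F(X')-F(\wX_S)]\le\E\ip{\nabla F(X')}{X'-\wX_S}\le8L_FR^2/q_0\le\gamma\mu R^2 .
\]
This proves (\ref{eq:run}). Finally, let $Y'=\HT_r(X')$. The Eckart--Young theorem gives $\|Y'-X'\|_F\le\|Y-X'\|_F\le2R$. Since $\rank(Y'-Y)\le k$, we have $\nB{Y'-Y}\le4R$ and $\nB{X'-Y'}\le6R=12(R/2)$.
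\end{proof}

Inequality (\ref{eq:run}) cannot simply be iterated with $U=X^\ast$. The output has rank larger than $r$, so $F(X')-F^\ast$ may be negative. A small mean then controls neither the typical value of $F(X')$ nor the distance to $X^\ast$. The next lemma uses a different comparison point.

\begin{lemma}\label{lem:stage}
Suppose that (\ref{eq:adm}) holds and that
\begin{equation}\label{eq:inv}
\|Y-X^\ast\|_F\le R/2,\qquad F(X)\le F^\ast+\mu R^2 .
\end{equation}
Let $\mathcal K=\{W\in Y+2R\B:\rank(W)\le s_0+r\}$ and $\Gamma=F^\ast-\min_{\mathcal K}F$. With probability at least $1/7$, the output of Algorithm 2 satisfies
\begin{equation}\label{eq:good}
F(X')\le F^\ast-\Gamma/8+4\gamma\mu R^2 .
\end{equation}
Whenever (\ref{eq:good}) holds, either $F(X')<F^\ast$, or $(X',\HT_r(X'),R/2)$ satisfies (\ref{eq:inv}).
\end{lemma}
\begin{proof}
Since $\rank(X^\ast-Y)\le k$, we have $\nB{X^\ast-Y}\le R/2$. The set $\mathcal K$ is compact and contains $X^\ast$, $X'$ and $(X'+X^\ast)/2$. In particular $\Gamma\ge0$. For $0\le\lambda\le1$, applying (\ref{eq:rsc}) twice at $W=\lambda P+(1-\lambda)Q$ shows that
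\begin{equation}\label{eq:jensen}
F(W)\le\lambda F(P)+(1-\lambda)F(Q)-\frac\mu2\lambda(1-\lambda)\|P-Q\|_F^2
\end{equation}
whenever $P$, $Q$ and $W$ have rank at most $s$.

Let $X^\circ$ minimize $F$ on $\mathcal K$, and take $U=\frac23X^\ast+\frac13X^\circ$. Then $\nB{U-Y}\le R$ and $\rank(U)\le s_0+2r\le s$. By (\ref{eq:jensen}), $F(U)\le F^\ast-\Gamma/3$. The random variable $\xi=F(X')-F^\ast+\Gamma$ is nonnegative, and (\ref{eq:run}) gives
\[
\E\xi\le\Gamma+\theta\mu R^2-(1-\theta)\frac\Gamma3+2\gamma\mu R^2\le\frac34\Gamma+3\gamma\mu R^2 .
\]
By Markov's inequality, $\xi$ is at most $7/6$ times the right side with probability at least $1/7$. This implies (\ref{eq:good}).

Suppose now that (\ref{eq:good}) holds and $F(X')\ge F^\ast$. Then $\Gamma\le32\gamma\mu R^2$. The value of $F$ at $(X'+X^\ast)/2$ is at least $F^\ast-\Gamma$, so (\ref{eq:jensen}) yields
\[
\frac\mu8\|X'-X^\ast\|_F^2\le\Gamma+\frac12\big(F(X')-F^\ast\big)\le34\gamma\mu R^2 .
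\]
As $272\gamma\le1/64$, we get $\|X'-X^\ast\|_F\le R/8$. Consequently $\|\HT_r(X')-X^\ast\|_F\le2\|X'-X^\ast\|_F\le R/4$. The bound $F(X')\le F^\ast+\mu(R/2)^2$ follows from (\ref{eq:good}).
\end{proof}

\begin{theorem}\label{thm:conv}
Assume the restricted conditions of an order $s\ge C_0\kappa_Fr$. The output $\widehat X$ of RAVR and all its query points have rank at most $C_0\kappa_Fr$ and nuclear norm at most $20\sqrt kR_0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\min_{h'\le h}F(X_{h'})-F^\ast\le4^{-h}\mu R_0^2\le32\kappa_F\,4^{-h}\big(F(0)-F^\ast\big),\qquad h=0,\ldots,J .
\end{equation}
On this event $F(\widehat X)\le F^\ast+\epsilon$, and every $X^\natural$ of rank at most $r$ satisfies
\begin{equation}\label{eq:dist}
\|\HT_r(\widehat X)-X^\natural\|_F\le\frac4\mu\|\nabla F(X^\natural)\|_{(s)}+\sqrt{\frac{8\epsilon}\mu}.
\end{equation}
\end{theorem}
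\begin{proof}
The rank bound is (\ref{eq:rank}). By Lemma \ref{lem:run}, condition (\ref{eq:adm}) holds at every stage, and its proof gives $\nB{Y_{h+1}-Y_h}\le4R_h$. Hence $\nB{Y_h}\le8R_0$. All points of stage $h$ lie in $Y_h+12R_h\B$, so (\ref{eq:norms}) gives the bound on the nuclear norm.

Put $g=\|\nabla F(0)\|_{(r)}$. By (\ref{eq:rsc}),
\[
F(0)\ge F^\ast\ge F(0)-g\|X^\ast\|_F+\frac\mu2\|X^\ast\|_F^2 .
\]
Thus $\|X^\ast\|_F\le2g/\mu=R_0/2$ and $F(0)-F^\ast\le g^2/(2\mu)\le\mu R_0^2$. So (\ref{eq:inv}) holds for $h=0$. Evaluating $F$ at $-\HT_r(\nabla F(0))/L_F$ shows that $F(0)-F^\ast\ge g^2/(2L_F)$. This is the second inequality in (\ref{eq:main}).

Call a stage a failure if its input satisfies (\ref{eq:inv}) but none of its $N$ runs satisfies (\ref{eq:good}). By Lemma \ref{lem:stage}, each stage fails with probability at most $(6/7)^N\le\delta/J$. Suppose that no stage fails. If some run satisfies (\ref{eq:good}), so does the best run. Therefore (\ref{eq:inv}) passes from each stage to the next until some $X_h$ has value below $F^\ast$. Before that time the first inequality in (\ref{eq:main}) follows from (\ref{eq:inv}). From that time on its left side is negative.

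Finally, $F(\widehat X)\le F(X^\natural)+\epsilon$ and $\rank(\widehat X-X^\natural)\le s$. With $u=\|\widehat X-X^\natural\|_F$, condition (\ref{eq:rsc}) gives $\frac\mu2u^2\le\epsilon+\|\nabla F(X^\natural)\|_{(s)}u$. Solving for $u$ and using $\|\HT_r(\widehat X)-X^\natural\|_F\le2u$ proves (\ref{eq:dist}).
\end{proof}

\section{Complexity analysis}
We first count the operations of RAVR and apply the result to ill-conditioned measurements. We then turn to lower bounds.

\subsection{Cost of RAVR}
\begin{theorem}\label{thm:cost}
Assume the restricted conditions of an order $s\ge C_0\kappa_Fr$. One run of Algorithm 2, together with the evaluation of $F$ at its output, uses
\[
O\big(m+\min\{\sqrt{m\kappa\Lambda},\ m\kappa_F\}\big)
\]
oracle calls and $O(\kappa_F\Lambda)$ singular value decompositions. RAVR makes $O(J\log(J/\delta))$ runs, where $J=O(\log(2+\kappa_F(F(0)-F^\ast)/\epsilon))$.

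Suppose in addition that $F\ge0$ and $F^\ast=0$, as for noiseless measurements, and let stage $h$ repeat Algorithm 2 until $F(X')\le4\gamma\mu R_h^2$. Then (\ref{eq:main}) and (\ref{eq:dist}) hold almost surely, and with probability at least $1-\delta$ the number of runs is $O(J+\log(1/\delta))$.
\end{theorem}
\begin{proof}
In the main case, $\Lambda\tau^2\kappa_F\le\Lambda\tau^2\kappa\le m$. So $T=O(m)$ and $bT\le192m/\gamma+T=O(m)$. A run makes $S(m+2bT)+m=O(m/\tau)$ calls, and $1/\tau=\max\{2,\sqrt{\kappa\Lambda/m}\}\le2\kappa_F$. The number of decompositions is $O(ST)=O(1/\tau+\Lambda\tau\kappa_F)$. In the remaining case there are $O(\kappa_F)$ full gradients and decompositions, and $2m\kappa_F<\sqrt{m\kappa\Lambda}$. The bound on $J$ follows from $\mu R_0^2\le32\kappa_F(F(0)-F^\ast)$.

If $F\ge0=F^\ast$, then $\Gamma=0$ in Lemma \ref{lem:stage}. The stopping test is then exactly (\ref{eq:good}), and $F(X')<F^\ast$ is impossible. Hence (\ref{eq:inv}) holds at all stages. Given the past, each run passes the test with probability at least $1/7$, and a binomial tail bound completes the proof.
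\end{proof}

\begin{corollary}\label{cor:gauss}
Let $A_1,\ldots,A_m$ be independent centered Gaussian matrices with a common covariance whose eigenvalues lie in $[\alpha,\beta]$, $\alpha>0$. Put $\chi=\beta/\alpha$ and $n=n_1+n_2$, and let $0<\epsilon,\delta\le1/2$. There are absolute constants $C,c>0$ such that, if $m\ge C\chi rn$, the following holds with probability at least $1-me^{-n/2}-2e^{-cm}$ over the $A_i$. For every $X^\natural$ of rank at most $r$, given $y_i=\ip{A_i}{X^\natural}$ and the numbers $r,\alpha,\beta$, RAVR with the stopping test of Theorem \ref{thm:cost} achieves
\[
\|\HT_r(\widehat X)-X^\natural\|_F\le\epsilon\|X^\natural\|_F .
\]
With probability at least $1-\delta$ it uses $O\big(m\sqrt\Lambda\log\frac{\chi}{\epsilon\delta}\big)$ single-measurement gradients. If $m\ge C\chi rn\Lambda$, the factor $\sqrt\Lambda$ can be omitted.
\end{corollary}
\begin{proof}
Here $D_F(X+H,X)=\frac1m\sum_i\ip{A_i}H^2$. The expectation of a convex function of the $A_i$ can only increase when the covariance is replaced by $\beta I$. Chevet's inequality and Gaussian concentration \cite{Ver} therefore give, outside an event of probability $me^{-n/2}+e^{-m/2}$,
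\[
\max_i\|A_i\|_{(1)}\le\sqrt\beta(\sqrt{2n}+\sqrt n),\qquad
\sup_{H\in\B}\Big(\sum_i\ip{A_i}H^2\Big)^{1/2}\le\sqrt\beta(2\sqrt m+\sqrt{2kn})\le3\sqrt{\beta m}.
\]
So we may take $L_i=12\beta kn$ and $L_F=18\beta$.

For $\mu$ we use the small-ball argument of \cite{KM}. Let $s=\lceil72C_0\chi r\rceil$. For $H$ of rank at most $2s$, let $\mathcal E_H=\{A:\ip AH^2\ge\frac\alpha4\|H\|_F^2\}$. Each $\mathcal E_H$ has probability greater than $0.6$. Membership in $\mathcal E_H$ is one polynomial inequality of degree four in the $2sn$ entries of two factors of $H$. A class defined by one inequality of bounded degree in $v$ real parameters has VC dimension $O(v)$ \cite{GJ}. For large $C$, the Vapnik--Chervonenkis inequality \cite{Ver} then shows that, with probability at least $1-e^{-cm}$, every $\mathcal E_H$ contains at least half of the $A_i$. Thus $\mu=\alpha/4$ is valid at order $s$.

We have obtained $\kappa_F=72\chi$, $s\ge C_0\kappa_Fr$ and $\kappa\le96\chi rn$. The case $X^\natural=0$ is trivial. Otherwise apply Theorem \ref{thm:cost} with target accuracy $\epsilon^2F(0)/(4\kappa_F)\le\mu\epsilon^2\|X^\natural\|_F^2/8$, and use (\ref{eq:dist}) with $\nabla F(X^\natural)=0$.
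\end{proof}

\subsection{Lower bounds}
For $n_1=1$ the rank constraint is void and $\Lambda=2$. The lower bound of Woodworth and Srebro \cite{WS} therefore applies to our class. When $m\ge2$, $\kappa/m$ exceeds an absolute constant, $\epsilon$ is small enough and $n_2$ is large enough, randomized algorithms need $\Omega(m+\sqrt{m\kappa}\log(1/\epsilon))$ calls. It remains to examine the two features of our bound that are absent from the unconstrained theory, namely the rank $\kappa_Fr$ and the factor $\sqrt\Lambda$.

Call a randomized algorithm \emph{$\rho$-bounded} if it learns about the $f_i$ only through oracle calls, and its query points and output have nuclear norm at most $\rho$. The query points may have any rank. By Theorem \ref{thm:conv}, RAVR is $\rho$-bounded with $\rho=O(\kappa_F\sqrt r)$ on the instances below. In the proofs we fix the random bits of the algorithm.

\begin{theorem}\label{thm:rank}
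Let $n\ge2r$, $0<\mu\le1/4$ and $\rho>0$. There is a random function $F$ on $\R^{n\times n}$, with $m=1$, which satisfies the restricted conditions of every order with $\kappa=\kappa_F=5/\mu$ and has the following property. A $\rho$-bounded algorithm that makes at most $Q$ calls returns a matrix $X$ with
\[
F(X)\le F^\ast+\mu\qquad\text{and}\qquad\rank(X)<\kappa_Fr/40
\]
with probability at most $2(Q+1)nr\exp\big(-\mu n/(4\rho\sqrt r)\big)$.
\end{theorem}
\begin{proof}
Let $u_1,\ldots,u_r$ be a uniformly random orthonormal system and $P=r^{-1/2}\sum_lu_lu_l^{\top}$, so that $\|P\|_F=1$. Define
\[
F_0(X)=\Big(1-\frac{\tr X}{\sqrt r}\Big)^2+\frac12\|X\|_F^2,\qquad F(X)=F_0(X)-\frac{1-\mu}2\Big(\ip PX-\frac\mu2\Big)_+^2 .
\]
The subtracted term is convex and $(1-\mu)$-smooth, so $F$ is $\mu$-strongly convex. For $\rank(H)\le2r$ we have $(\tr H)^2\le2r\|H\|_F^2$, so $L_F=5$ is valid. Moreover,
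\[
F^\ast\le F(P)=\tfrac12-\tfrac12(1-\mu)(1-\mu/2)^2\le\mu .
\]
If $X$ has rank $j\ge1$ and $t=\tr X/\sqrt r$, then $F_0(X)\ge(1-t)^2+rt^2/(2j)\ge r/(2j+r)$. The last bound also holds for $j=0$. It exceeds $2\mu$ when $j<r/(8\mu)=\kappa_Fr/40$. So a successful output must have $\ip PX>\mu/2$.

Fix $X$ with $\|X\|_\ast\le\rho$, and let $v_1,\ldots,v_n$ be orthonormal eigenvectors of its symmetric part. Then $\ip PX\le\rho\sqrt r\max_{i,l}\ip{u_l}{v_i}^2$. The spherical cap bound $\Pr(\ip{u_l}{v_i}^2>z)\le2e^{-nz/2}$ gives
\[
\Pr\big(\ip PX>\mu/2\big)\le2nr\exp\big(-\mu n/(4\rho\sqrt r)\big).
\]
Run the algorithm on $F_0$. Its query points and output do not depend on $P$. If all of them satisfy $\ip PX\le\mu/2$, then the run on $F$ is identical and is unsuccessful. A union bound finishes the proof.
\end{proof}

The second construction is a chain with hidden links and flat regions, in the tradition of \cite{WS}. It is related in spirit to the impossibility of acceleration over high-dimensional cubes \cite{GN}.

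\begin{theorem}\label{thm:calls}
Let $m,K\ge1$ be integers, $\rho\ge1$, $B=\lceil21mK^2\rho\rceil$, $n=B^K$ and $r=1$. There is a random finite sum on $\R^{n\times n}$ with $F(0)-F^\ast\le1$, which satisfies the restricted conditions of every order with $\kappa_F=72K$ and $\kappa=72mK$ and has the following property. For every $\rho$-bounded algorithm that makes at most $mK/20$ calls, the output satisfies $F(X)-F^\ast\ge1/(16K)$ with probability at least $3/5$.
\end{theorem}
\begin{proof}
Let $I_0=\{1,\ldots,n\}$. For $t=1,\ldots,K$, let $I_t$ be a uniformly random subset of $I_{t-1}$ of size $B^{K-t}$, and write $I_K=\{j^\ast\}$. Independently, draw $i_1,\ldots,i_K$ uniformly and independently from $\{1,\ldots,m\}$. Put $x_t(X)=\sum_{j\in I_{t-1}\setminus I_t}X_{jj}$, $a=1/(4K)$, $\mu=1/(8K)$ and
\[
f_i(X)=(1-\tr X)^2+\frac\mu2\|X\|_F^2+m\sum_{t:\,i_t=i}\big(x_t(X)-a\big)_+^2 .
\]
Each $f_i$ is $\mu$-strongly convex. If $\rank(H)\le2$, then both $(\tr H)^2$ and $\sum_tx_t(H)^2$ are at most $(\sum_j|H_{jj}|)^2\le\|H\|_\ast^2\le2\|H\|_F^2$. So $L_F=9$ and $L_i=9m$ are valid. We also have $F(0)=1$ and $0\le F^\ast\le F(e_{j^\ast}e_{j^\ast}^{\top})=1/(16K)$. If $X_{j^\ast j^\ast}\le a$, then
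\[
(1-\tr X)+\sum_{t=1}^K\big(x_t(X)-a\big)=1-X_{j^\ast j^\ast}-Ka\ge\frac12 ,
\]
and the Cauchy--Schwarz inequality gives $F(X)\ge\frac1{4(K+1)}\ge\frac1{8K}$. It therefore suffices to show that the output has $X_{j^\ast j^\ast}\le a$ with probability at least $3/5$.

Run the algorithm against an auxiliary oracle that keeps a level $\ell$, initially $0$. On a call $(X,i)$, this oracle raises $\ell$ by one if $\ell<K$ and $i=i_{\ell+1}$. It then answers for $f_i$ with all terms $t>\ell$ deleted. Call a query point or output $X$, chosen at a level $\ell<K$, \emph{lucky} if $\sum_{j\in I_{\ell+1}}|X_{jj}|>a$. If $X$ is not lucky, then the terms $t\ge\ell+2$ and their gradients vanish at $X$, and $X_{j^\ast j^\ast}\le a$. Hence, if no point is lucky and level $K$ is not reached, the true run agrees with the auxiliary run and its output has the required property.

Given the history of the auxiliary run at level $\ell$, the set $I_{\ell+1}$ is still uniform in $I_\ell$. By Markov's inequality a point is lucky with probability at most $\rho/(Ba)$. So some point is lucky with probability at most $(mK/20+1)\cdot4K\rho/B\le1/5$.

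Call a level \emph{short} if it is reached and then left within $m/10$ calls. On arrival at level $\ell$ the index $i_{\ell+1}$ is uniform, and the answers do not depend on it until it is tried. So each level is short with probability at most $1/10$. To reach level $K$ within $mK/20$ calls, at least $K/2$ levels must be short. By Markov's inequality this has probability at most $1/5$.
\end{proof}

On these instances $\Lambda\le2+K\ln B$, so the lower bound reads
\[
\frac{mK}{20}=\Omega(m\kappa_F)=\Omega\Big(\sqrt{m\kappa\Lambda/\ln B}\Big).
\]
For fixed $\delta$, Theorem \ref{thm:cost} matches it up to a factor $O(\log K\log\log K)$ as $K\to\infty$. Now let $\rho$ be polynomial in $K$. Then no $\rho$-bounded algorithm can achieve $m+\sqrt{m\kappa}\,\Lambda^{c}$ with $c<1/2$, even up to powers of $\log(m\kappa/\epsilon)$. In particular, when smoothness is assumed only along directions of rank $2r$, no such algorithm has an accelerated bound that is independent of the dimension.

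\section{Overall comparison with earlier guarantees}
The table lists oracle calls per constant factor of accuracy, and the rank at which each method works. Absolute constants and the factor $\log(J/\delta)$ are omitted. The earlier results measure smoothness at their working rank or above, which can only enlarge the smoothness constants.

\begin{center}
\begin{tabular}{llll}
\hline
Method & Oracle calls & Rank & Guarantee\\
\hline
IHT \cite{JTK} & $m\kappa_F$ & $\kappa_F^2r$ & $F^\ast+\epsilon$\\
Adaptive regularization \cite{AS} & full minimizations & $(\kappa_F+\log\frac1\epsilon)r$ & $F^\ast+\epsilon$\\
SVRG with thresholding \cite{LALHZ,SL} & $m+\kappa$ & $\kappa^2r$ & up to a gradient term\\
SVRG-ARM \cite{HNLN} & $m$ & $r$ & noiseless, $\kappa\le21/19$\\
RAVR & $m+\min\{\sqrt{m\kappa\Lambda},m\kappa_F\}$ & $\kappa_Fr$ & $F^\ast+\epsilon$\\
\hline
\end{tabular}
\end{center}

The count for RAVR improves on $m+\kappa$ when $\kappa$ is large compared with $m\Lambda$. When $\kappa\le m$ the two counts agree up to logarithmic factors, and the gain lies in the rank, which allows single measurements as components. The comparison also applies to sparse vectors in $\R^d$. The proofs of Theorems \ref{thm:conv} and \ref{thm:cost} remain valid when rank is read as support size and singular values as moduli of entries.

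\section{Conclusion}
Under restricted convexity and smoothness of order $O(\kappa_Fr)$, the best rank-$r$ value of a finite sum can be matched by a matrix of rank $O(\kappa_Fr)$, at the oracle cost of unconstrained convex minimization up to logarithmic factors. For first-order algorithms with bounded queries, the rank is optimal up to a constant, and the factor $\sqrt\Lambda$ cannot be replaced by a smaller power.

The results have limitations. The constants are large and we report no experiments. In particular, Theorem \ref{thm:conv} does not contain the order-$3r$ theorems of \cite{HNLN}. Entrywise sampling does not satisfy Definition \ref{def:rc}, so matrix completion is not covered. Finally, our lower bounds determine the role of $\Lambda$ when it is bounded and when it is of order $\kappa/m$ up to a logarithm. Its exact role between these two regimes remains open.

\end{document}
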